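# Mass Loss in Kernel Embedding Distributional Policy Evaluation: An Exact Consistency Criterion for Expanding Return Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Embedding Distributional Reinforcement Learning (KE-DRL) fits a multivariate return law on a finite grid by minimizing a Matérn Bellman residual, with a penalty that holds the total mass near one. We ask whether the minimizer approaches the return law as the grid becomes wider and finer. For the population criterion with stationary weights, we prove that a fraction $\rho$ of the mass escapes to infinity, where $\rho$ is the optimal loss multiplied by the volume of the grid region and an explicit constant. The loss itself always tends to zero. The fit is consistent if and only if $\rho\to0$, and it tends to the zero embedding if and only if $\rho\to1$. For smooth light-tailed rewards in $\mathbb R^d$ and a lattice of radius $a$ and spacing $h$, consistency is equivalent to $(ah)^d(\lambda_B+h^{2\nu})\to0$, where $\lambda_B$ is the ridge weight and $\nu$ is the kernel smoothness. On sufficiently fine grids, $d/2$ reward moments suffice and no smaller number does. With independent Student $t_\alpha$ reward coordinates, consistency is attainable exactly when $d<2\alpha+1$.

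*Keywords:* Distributional Reinforcement Learning, Bellman Residual Minimization, Maximum Mean Discrepancy, Matérn Kernels, Inconsistency

## 1 Introduction

Distributional policy evaluation estimates the law of a discounted return (Bellemare et al., 2017). When rewards are unbounded, a representation by finitely many atoms can become accurate only if its grid grows both wider and finer. One expects such a grid to improve the fit, at least when the Bellman operator is known exactly.

We examine this expectation for KE-DRL, introduced by Mohammadi, Zheng and Zhu (2026). The method places signed coefficients on a return grid and minimizes the Matérn maximum mean discrepancy (MMD) between a candidate and its Bellman update. Its authors note that the zero measure has zero residual, and they exclude it by a penalty on total mass. Their identification theorem covers probability laws with uniform Sobolev and moment bounds, and they make no consistency claim for the fitted coefficients. Does the mass penalty still exclude zero when the grid expands?

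It need not. A law spread over a large region has unit mass, a small embedding and a small residual, so it competes with the grid approximations of the true law. We determine the outcome of this competition. The mass that the minimizer sends to infinity equals its loss divided by the loss of one explicit diffuse law, which does not depend on the decision process.

The closest guarantees for residual minimization use contractive discrepancies. Hong et al. (2025) treat the energy distance, and Cai et al. (2026) treat weighted distances between characteristic functions for bounded scalar rewards. Wiltzer et al. (2024) prove consistency of multivariate categorical fixed points for homogeneous kernels, and also use signed measures of unit mass. Contraction is unavailable here: Debes and Tuytelaars (2026) rule it out, in general, for a class of bounded radial kernels that includes the Matérn family. It is also known that diffuse laws can deceive a kernel discrepancy. Gorham and Mackey (2017, Theorem 6) show that, for $d\ge3$, a Matérn kernel Stein discrepancy can vanish along a sequence that is not tight. We borrow that idea. A deceptive sequence does not by itself say what a minimizer will select when accurate candidates are also available, and that selection is the subject of this paper.

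We obtain three results. (**i**) An identity between loss and escaped mass gives necessary and sufficient conditions for consistency and for collapse to zero. It holds on general input spaces and includes all three KE-DRL penalties. (**ii**) For lattice grids, we find the exact threshold in terms of radius, spacing and ridge weight. (**iii**) We find the exact moment threshold. For every $d\ge3$, some rewards satisfy the smoothness and moment conditions of Mohammadi et al. and yet force collapse, however quickly the grid is refined.

Section 2 defines the criterion and the diffuse candidate, and Section 3 states the main results. Section 4 treats estimated operators, and Section 5 discusses scope. All proofs are in the Supplementary Material.

## 2 Methodology

Section 2.1 introduces signed conditional embeddings. Section 2.2 states the criterion and the asymptotic regime, and Section 2.3 constructs the candidate against which the fit is compared.

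### 2.1 Return Laws and Signed Embeddings

Fix a target policy and $\gamma\in(0,1)$. Let $(X_t)$ be its state-action chain on a standard Borel space $\mathcal X$, with rewards $R_t\in\mathbb R^d$. Given the past, $(R_t,X_{t+1})$ is drawn from a fixed kernel at $X_t$, and its two components may be dependent. Let $X_0\sim G$, where $G$ is stationary, and suppose $\mathbb E\log^+|R_0|<\infty$. Then $\sum_t\gamma^t|R_t|<\infty$ almost surely. Put $S_N=\sum_{t<N}\gamma^tR_t$ and $Z=S_\infty$, and let $V_x$ be the law of $Z$ given $X_0=x$.

The return kernel $\psi(z-z')$ is Matérn with smoothness $\nu>1$. Put $s=\nu+d/2$. After changing units and rescaling the criterion, we may take $\widehat\psi(\xi)=(1+|\xi|^2)^{-s}$. The reproducing kernel Hilbert space (RKHS) is then $\mathcal H=H^s(\mathbb R^d)$ (Wendland, 2004). The embedding of a finite signed measure $\mu$ has norm
$$
\|\mu\|^2=\iint\psi(z-z')\,\mu(dz)\mu(dz')=(2\pi)^{-d}\int|\widehat\mu(\xi)|^2(1+|\xi|^2)^{-s}d\xi .
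$$

**Notation.** We write $\mu(g)=\int g\,d\mu$. A *signed map* $Q=(Q_x)$ is a measurable family of signed measures whose total variations lie in $L^2(G)$. We set
$$
\|Q\|^2=\int\|Q_x\|^2G(dx),\qquad M_Q(x)=Q_x(\mathbb R^d),\qquad \overline Q=\int Q_x\,G(dx),
$$
and write $\langle\cdot,\cdot\rangle$ for the associated inner product. A single measure is regarded as a constant map. The measure with density $a^{-d}g(z/a)$ is denoted $g_{(a)}$. The Bellman operator and residual are
$$
(\mathcal TQ)_x(g)=\mathbb E\big[Q_{X_1}\{g(R_0+\gamma\,\cdot)\}\mid X_0=x\big],\qquad \Delta Q=Q-\mathcal TQ .
$$
In particular, $\Delta V=0$.

### 2.2 The Finite-Dictionary Criterion on Expanding Grids

Let $\mathcal H_{\mathcal X}$ be the RKHS of a bounded measurable input kernel. At stage $n$ we have a finite grid $\{z_i\}$ and a finite-dimensional input dictionary $\mathcal U_n\subset\mathcal H_{\mathcal X}$. The candidates are $Q_x=\sum_i\omega_i(x)\delta_{z_i}$ with $\omega_i\in\mathcal U_n$. Let $u_n\in\mathcal U_n$ be closest to the constant $1$ in $L^2(G)$. The population KE-DRL criterion is
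$$
\mathcal L_n(Q)=\|\Delta Q\|^2+\lambda_B\sum_i\|\omega_i\|_{\mathcal H_{\mathcal X}}^2+\lambda_{\rm neg}\sum_i\|(\omega_i)_-\|_{L^2(G)}^2+\lambda_{\rm mass}\|M_Q-u_n\|_{L^2(G)}^2. \tag{1}
$$
The original mass penalty has $1$ in place of $u_n$. By orthogonality, this changes the criterion only by a constant. The nonnegative penalty weights may depend on $n$.

**Assumption 2.1 (Expanding design).** There is a compact convex set $K\subset\mathbb R^d$, with $0$ in its interior, and there are $a_n\to\infty$ and $h_n\to0$ such that:

1. the grid lies in $a_nK$, and every point of $a_nK$ is within $O(h_n)$ of an atom, uniformly;
2. $u_n\to1$ in $L^2(G)$;
3. $a_n^d\lambda_{\rm mass}\to\infty$ and $h_n^d\big(\lambda_B\|u_n\|_{\mathcal H_{\mathcal X}}^2+\lambda_{\rm neg}\big)\to0$.

If the input dictionaries contain the constants, the last two clauses hold for any fixed weights with $\lambda_{\rm mass}>0$.

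Let $Q_n$ minimize (1). We call the fit *consistent* if $\|Q_n-V\|\to0$, and say that it *collapses* if $\|Q_n\|\to0$.

### 2.3 A Diffuse Candidate

Put $q=\gamma^d$ and $J(z)=\sum_{j\ge1}\mathbf 1_K(\gamma^{-j}z)$. With $|K|$ denoting volume, define
$$
f=\frac{1-q}{|K|}(1+J)\mathbf 1_K,\qquad g^*=\Big(\frac q{1-q}-J\Big)\mathbf 1_K,\qquad \kappa=\frac{(1-q)^2}{q|K|}. \tag{2}
$$
The density $f$ mixes the uniform laws on $\gamma^jK$, $j\ge0$, with weights $(1-q)q^j$. Let $p_n$ send each point of $a_nK$ to a nearest atom, and let $\Phi_n$ be the image of $f_{(a_n)}$ under $p_n$. The diffuse candidate is $F_{n,x}=u_n(x)\Phi_n$.

**Proposition 2.2 (Loss of the diffuse candidate).** *Under Assumption 2.1, $\|F_n\|\to0$,*
$$
\|\Delta F_n-\kappa g^*_{(a_n)}\|=o(a_n^{-d/2}),\qquad\text{and}\qquad \mathcal L_n(F_n)=\{\kappa+o(1)\}\,a_n^{-d}.
$$

Thus a loss of order $a_n^{-d}$ can be attained without any knowledge of the rewards or the transitions.

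## 3 The Loss–Mass Identity and Consistency Thresholds

We first relate the optimal loss to the location of the fitted mass. We then derive explicit conditions on the grid and on the rewards.

### 3.1 The Loss–Mass Identity

Define the normalized optimal loss
$$
\rho_n=\frac{a_n^d}{\kappa}\mathcal L_n(Q_n)=\frac{\gamma^d}{(1-\gamma^d)^2}\cdot\frac{|a_nK|}{\int\psi}\cdot\mathcal L_n(Q_n). \tag{3}
$$
The second expression is valid for any length scale and variance of the kernel. For $0<\delta\le1$, a *$\delta$-window* is a smooth function $\chi$ with $\mathbf 1_K\le\chi\le\mathbf 1_{(1+\delta)K}$. An *intermediate scale* is a sequence $b_n=\gamma^{j_n}a_n\to\infty$ with integers $j_n\to\infty$.

**Theorem 3.1 (Loss–mass identity).** *Under Assumption 2.1, the following hold with a constant $C$ depending only on $d,\nu,\gamma$ and $K$.*

(a) *Universal bound. We have $\limsup_n\rho_n\le1$, and $M_{Q_n}\to1$ in $L^2(G)$.*

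(b) *Retained mass. For every $\delta$-window and every intermediate scale,*
$$
\limsup_n\Big|\overline Q_n\{\chi(\cdot/b_n)\}-(1-\rho_n)\Big|\le C\sqrt\delta .
$$

(c) *Error bounds.*
$$
\|Q_n-V\|\le C\sqrt{\rho_n}+o(1),\qquad \|Q_n\|\le C\sqrt{(1-\rho_n)_+}+o(1).
$$

(d) *Characterization. The fit is consistent if and only if $\rho_n\to0$. It collapses if and only if $\rho_n\to1$.*

By part (a), the residual vanishes and the mass tends to one whether or not the fit is accurate. Part (b) locates that mass. A net amount $1-\rho_n$ stays in windows that may grow arbitrarily slowly, and the remaining $\rho_n$ moves out to the scale of the grid.

### 3.2 Radius, Spacing and Ridge

**Theorem 3.2 (Lattice threshold).** *Let Assumption 2.1 hold with grid $h_n\mathbb Z^d\cap a_nK$. Suppose that $\mathcal X$ is finite, $G$ has full support and $\mathcal U_n=\mathbb R^{\mathcal X}$. Suppose that each measure $\mathbb P(R_0\in\cdot\,,X_1=x'\mid X_0=x)$ has a Schwartz density. Put*
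$$
\theta_n=(a_nh_n)^d\big(\lambda_B+h_n^{2\nu}\big).
$$
*The fit is consistent if and only if $\theta_n\to0$, and it collapses if and only if $\theta_n\to\infty$. Moreover, $\|Q_n\|^2=O(1/\theta_n)$.*

The theorem covers nondegenerate Gaussian rewards. Every such sequence of lattices approximates $V$ arbitrarily well, so any failure comes from the criterion. With a fixed positive ridge weight, consistency requires $a_nh_n\to0$. Equivalently, the number of atoms must grow faster than the square of the volume covered. Without a ridge, the requirement becomes $a_n^dh_n^{2\nu+d}\to0$.

### 3.3 Reward Tails and Dimension

Refining the grid removes discretization error but leaves the error from truncating the return law. That error alone can cause collapse. In the next result $\mathcal X$ is a single point and $\mathcal U_n=\mathbb R$, so rewards are independent and identically distributed. A *design* is any sequence of grids and weights satisfying Assumption 2.1. It is *fine* if $\lambda_B=0$ and $a_n^{d/2}h_n\to0$.

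**Theorem 3.3 (Tail thresholds).**

(a) *Sufficiency. If $t^{d/2}\,\mathbb P(|R_0|>t)\to0$, every fine design is consistent. This holds when $\mathbb E|R_0|^{d/2}<\infty$.*

(b) *Sharpness. For each $0<\alpha\le d/2$ there is a reward law, with a density in every Sobolev space $H^k$ and with $\mathbb P(|R_0|>t)\asymp t^{-\alpha}$, for which no design is consistent. If $\alpha<d/2$, every design collapses, with $\|Q_n\|=O(a_n^{\alpha-d/2})$.*

(c) *Dependence. Let $\alpha>0$. For independent standard Student $t_\alpha$ reward coordinates, every fine design is consistent if $d<2\alpha+1$, and no design is consistent if $d\ge2\alpha+1$. For the spherical multivariate $t_\alpha$ law, every fine design is consistent in every dimension.*

The identification theorem of Mohammadi et al. asks for a smooth reward density and a moment of some order above one. By part (a), such a moment is enough for fine designs when $d\le2$. By part (b) with $1<\alpha<d/2$, it is not enough for any $d\ge3$. This does not contradict their theorem, because the dictionary imposes no uniform moment bound on its candidates.

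Part (c) shows that the marginal reward laws do not determine the outcome. With seven independent $t_3$ coordinates the fit is inconsistent, while a spherical law with the same marginals is recovered.

**Remark 3.4 (Constraints and other weights).** If $1\in\mathcal U_n$ and the candidates are constrained to be probability laws, all the consistency criteria above remain valid. So do the stated sufficient conditions for collapse. The effect is therefore not caused by signed coefficients.

If $G$ only has a density bounded above and away from zero relative to a stationary law, Theorem 3.1(a) and (c) and both "if" statements in Theorem 3.2 remain valid. The constants then also depend on the density bounds.

## 4 Estimated Operators and Diagnostics

The population results transfer to a sufficiently accurate estimate of the Bellman operator.

**Corollary 4.1 (Estimated operator).** *Let Assumption 2.1 hold. Let $\widetilde{\mathcal T}_n$ be linear, with $\|\widetilde{\mathcal T}_nQ-\mathcal TQ\|\le\eta_n\|Q\|$ for all candidates and $a_n^{d/2}\eta_n\to0$. Let $\widetilde Q_n$ minimize (1) with $\widetilde{\mathcal T}_n$ in place of $\mathcal T$, and let $\widetilde\rho_n$ be its normalized loss. Then $\|\widetilde Q_n-Q_n\|\to0$ and $\widetilde\rho_n-\rho_n\to0$.*

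Collapse also occurs for a fixed data set. With exact kernel evaluations, the empirical KE-DRL operator has the form
$$
(\widetilde{\mathcal T}Q)_x(g)=\sum_{j,l}c_{jl}(x)\,Q_{x_l'}\{g(r_j+\gamma\,\cdot)\}. \tag{4}
$$
Here $r_j$ and $x_l'$ are observed rewards and successors. The finitely many weights $c_{jl}(x)$ come from kernel ridge regression and estimated density ratios. The empirical criterion also replaces $G$ by a law on finitely many conditioning points.

**Proposition 4.2 (Fixed data).** *Fix the data, the conditioning law, the input dictionary and the penalty weights, with $\lambda_B>0$. Use grids $h_n\mathbb Z^d\cap a_nK$ with $h_n\le1$ and $a_nh_n\to\infty$. The empirical minimizer satisfies*
$$
\sup_x\|\widetilde Q_{n,x}\|^2=O\{(a_nh_n)^{-d}\}.
$$
*Its squared empirical Bellman residual at any fixed input is $O\{(a_nh_n)^{-d}\}$ as well.*

A small residual at held-out inputs is therefore compatible with complete collapse. Theorem 3.1 suggests reporting the loss relative to that of the diffuse candidate, as in (3), together with the mass retained in a central window.

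## 5 Discussion and Conclusion

On expanding grids, a penalty on total mass does not by itself remove the zero solution of the embedded Bellman equation. The fit is consistent precisely when some candidate has a loss of smaller order than the reciprocal volume of the grid region. Ridge regularization, discretization and tail truncation can each prevent this, and Theorems 3.2 and 3.3 give the corresponding thresholds.

The results are asymptotic and concern grids that fill a growing convex region. They do not assess the experiments of Mohammadi et al., which use fixed data-adaptive grids. The exact identity uses stationary weights. When $\rho_n$ stays strictly between zero and one, we determine the retained mass but not the limiting shape of the fit.

## References

Bellemare, M. G., W. Dabney, and R. Munos (2017). A distributional perspective on reinforcement learning. *ICML*. arXiv:1707.06887.

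Cai, Z., Z. Wei, and H. Zhong (2026). Spectral distributional reinforcement learning: A statistical analysis. arXiv:2612.26577.

Debes, B. and T. Tuytelaars (2026). Bellman contraction under MMD: A unified framework. arXiv:2611.17116.

Gorham, J. and L. Mackey (2017). Measuring sample quality with kernels. *ICML*. arXiv:1703.01717.

Hong, S., Z. Qi, and R. K. W. Wong (2025). Distributional off-policy evaluation with Bellman residual minimization. *AISTATS*. arXiv:2402.01900.

Mohammadi, M., Q. Zheng, and R. Zhu (2026). Vector-valued distributional reinforcement learning policy evaluation: A Hilbert space embedding approach. arXiv:2601.18952.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Wiltzer, H., J. Farebrother, A. Gretton, and M. Rowland (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*. arXiv:2409.00328.

---

# Supplementary Material

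We write $a=a_n$ and $h=h_n$, and take $n$ large. Positive constants $c,C$ may change between lines and never depend on $n$.

## S1 Additional Mathematical Derivations

### S1.1 Embedding Norms at Several Scales

For $b\ge1$, let $\|\cdot\|_{[b]}$ be the norm associated with the kernel $\psi\{(z-z')/b\}$. For a measure,
$$
\|\mu\|_{[b]}^2=(2\pi)^{-d}\int|\widehat\mu(\xi)|^2\,b^d(1+b^2|\xi|^2)^{-s}d\xi=\sup_{\|g\|_{\mathcal H}\le1}\big[\mu\{g(\cdot/b)\}\big]^2 .
$$
For maps we integrate the square against $G$. The norm of a measure is at most $\psi(0)^{1/2}$ times its total variation. If $\mu$ has density $v$, then $\|\mu\|\le\|v\|_2$.

For $b'\ge b\ge1$,
$$
\|Q\|_{[b']}\le(b'/b)^{d/2}\|Q\|_{[b]},\qquad \|\mathcal TQ\|_{[b]}\le\|Q\|_{[b/\gamma]}. \tag{S1}
$$
The first inequality compares the Fourier weights. The second follows from translation invariance, Jensen's inequality and stationarity. In particular, $\Delta$ is bounded for $\|\cdot\|$. The usual telescoping identity $Q-\mathcal T^NQ=\sum_{t<N}\mathcal T^t\Delta Q$ now gives
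$$
\|Q-\mathcal T^NQ\|_{[b]}\le C(b\gamma^{-N})^{d/2}\|\Delta Q\|. \tag{S2}
$$

**Lemma S1 (Stability).** *For a signed map $Q$ and $a\ge1$, let $\tau$ be the $L^2(G)$ norm of $x\mapsto|M_Q(x)|+|Q_x|\{(aK)^c\}$. Then, with $C=C(d,\nu,\gamma,K)$,*
$$
\sup_{b\ge1}\|Q\|_{[b]}\le C\big(a^{d/2}\|\Delta Q\|+\tau\big).
$$

*Proof.* We first show that a measure $\mu$ of mass zero supported in $aK$ satisfies
$$
\|\mu\|_{[b]}\le C_0(a/b)\|\mu\|_{[a]}\qquad(b\ge a). \tag{S3}
$$
By scaling, take $a=1$. Fix $\zeta\in C_c^\infty$ equal to one on $K$. For $|\xi|\le1$,
$$
|\widehat\mu(\xi)|=\big|\mu\{\zeta\,(e^{-i\langle\xi,\cdot\rangle}-1)\}\big|\le C|\xi|\,\|\mu\|,
$$
because every derivative of the test function is $O(|\xi|)$. Since $\nu>1$, these frequencies contribute at most $Cb^{-2}\|\mu\|^2$ to $\|\mu\|_{[b]}^2$. For $|\xi|>1$, we have $b^d(1+b^2|\xi|^2)^{-s}\le2^sb^{-2\nu}(1+|\xi|^2)^{-s}$. This proves (S3).

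Apply (S3) to $Q_x|_{aK}-Q_x(aK)\delta_0$. Its total variation distance from $Q_x$ has $L^2(G)$ norm at most $2\tau$. Hence
$$
\|Q\|_{[b]}\le C_0(a/b)\|Q\|_{[a]}+C\tau\qquad(b\ge a). \tag{S4}
$$
Fix $N$ with $C_0\gamma^N\le1/2$. By (S1), (S2) and (S4),
$$
\|Q\|_{[a]}\le Ca^{d/2}\|\Delta Q\|+\|Q\|_{[a\gamma^{-N}]}\le Ca^{d/2}\|\Delta Q\|+\tfrac12\|Q\|_{[a]}+C\tau .
$$
This proves the bound for $b=a$, and (S4) extends it to $b\ge a$. For $1\le b<a$, choose a new $N$ with $a\le b\gamma^{-N}<a/\gamma$ and use (S1) and (S2) again. ∎

### S1.2 Residuals and Retained Mass

The next lemma is the main step. It shows that the inner product with $g^*_{(a)}$ reads the escaped mass from a residual.

**Lemma S2 (Window identity).** *Let $W_n$ be signed maps supported in $a_nK$, with $M_{W_n}\to1$ in $L^2(G)$ and $\limsup_na_n^{d/2}\|\Delta W_n\|\le A<\infty$. Put $I_n=a_n^d\langle\Delta W_n,g^*_{(a_n)}\rangle$. For every $\delta$-window and every intermediate scale,*
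$$
\limsup_n\big|I_n-1+\overline W_n\{\chi(\cdot/b_n)\}\big|\le CA\sqrt\delta, \tag{S5}
$$
*where $C=C(d,\nu,\gamma,K)$. Consequently, if $\|W_n-tV\|\to0$ for some $t\in\mathbb R$, then $I_n\to1-t$.*

*Proof.* Write $W=W_n$. By Lemma S1, $\|W\|_{[b]}\le B$ for a constant $B$ independent of $n$ and $b\ge1$.

*Step 1: rewards are negligible at large scales.* For $g\in\mathcal H$, the Markov property and stationarity give
$$
\overline{\mathcal T^NW}\{g(\cdot/b)\}-\overline W\{g(\gamma^N\cdot/b)\}
=\mathbb E\,W_{X_N}\big\{g(S_N/b+\gamma^N\cdot/b)-g(\gamma^N\cdot/b)\big\}.
$$
By the Cauchy–Schwarz inequality, the right side is at most
$$
B\,\big\{\mathbb E\|g(\cdot+S_N/b)-g\|_{\mathcal H}^2\big\}^{1/2}
$$
in absolute value. Translations are isometric and strongly continuous on $\mathcal H$, and $\sup_N|S_N|<\infty$ almost surely. By dominated convergence, this bound tends to zero as $b\to\infty$, uniformly in $N$ and $n$.

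*Step 2: a telescoping test function.* Fix an integer $k\ge1$ and put
$$
g=\frac q{1-q}\,\chi-\sum_{j=1}^k\chi(\gamma^{-j}\cdot).
$$
Since $\|\chi-\mathbf 1_K\|_2\le C\sqrt\delta$, summing a geometric series gives $\|g-g^*\|_2\le C(\sqrt\delta+q^{k/2})$. For $z\in K$ we have $\chi(z)=\chi(\gamma z)=1$, and therefore
$$
g(z)-g(\gamma z)=1-\chi(\gamma^{-k}z). \tag{S6}
$$

*Step 3: evaluation of the inner product.* Replacing $g^*$ by $g$ changes $I_n$ by at most $a^{d/2}\|\Delta W\|\,\|g-g^*\|_2$. Next, $a^d\langle\Delta W,g_{(a)}\rangle=\overline{\Delta W}\{\psi*g(\cdot/a)\}$. By dominated convergence,
$$
a^{-d}\|\psi*g(\cdot/a)-g(\cdot/a)\|_{\mathcal H}^2
=(2\pi)^{-d}\int|\widehat g(\xi)|^2\,\frac{\{1-\widehat\psi(\xi/a)\}^2}{\widehat\psi(\xi/a)}\,d\xi\longrightarrow0 .
$$
Thus $a^d\langle\Delta W,g_{(a)}\rangle=\overline{\Delta W}\{g(\cdot/a)\}+o(1)$. Use Step 1 with $N=1$ and $b=a$, and then (S6) on the support of $W$. This yields
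$$
\limsup_n\Big|I_n-1+\overline W\big\{\chi\big(\cdot/(\gamma^ka)\big)\big\}\Big|\le CA(\sqrt\delta+q^{k/2}). \tag{S7}
$$

*Step 4: passage to the intermediate scale.* Take $N=j_n-k$, so that $b_n\gamma^{-N}=\gamma^ka$. By (S2),
$$
\big|(\overline W-\overline{\mathcal T^NW})\{\chi(\cdot/b_n)\}\big|\le C\|\chi\|_{\mathcal H}\,q^{k/2}a^{d/2}\|\Delta W\| .
$$
By Step 1, $\overline{\mathcal T^NW}\{\chi(\cdot/b_n)\}=\overline W\{\chi(\cdot/(\gamma^ka))\}+o(1)$. Combine these facts with (S7). Letting $n\to\infty$, and then $k\to\infty$ with $\chi$ fixed, proves (S5).

For the last assertion, choose an intermediate scale growing so slowly that $b_n^{d/2}\|W_n-tV\|\to0$. By (S1),
$$
\overline W_n\{\chi(\cdot/b_n)\}=t\,\mathbb E\chi(Z/b_n)+o(1)\longrightarrow t .
$$
Now let $\delta\to0$ in (S5). ∎

## S2 Proofs

### S2.1 Proof of Proposition 2.2 (Loss of the Diffuse Candidate)

*Step 1: the continuum residual.* Under the uniform law on $K$, we have $\mathbb P(J\ge j)=q^j$. So $J$ has mean $q/(1-q)$ and variance $q/(1-q)^2$. Hence $f\in L^2$, $\int f=1$ and $\|g^*\|_2^2=1/\kappa$. The image of $f$ under $z\mapsto\gamma z$ has density
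$$
Df=q^{-1}f(\cdot/\gamma)=\frac{1-q}{q|K|}J,\qquad\text{so}\qquad f-Df=\kappa g^* .
$$
By Jensen's inequality and continuity of translation in $L^2$,
$$
a^d\|\mathcal Tf_{(a)}-(Df)_{(a)}\|^2\le\mathbb E\|Df(\cdot-R_0/a)-Df\|_2^2\longrightarrow0 .
$$
The Fourier formula for the norm gives $a^d\|\kappa g^*_{(a)}\|^2\to\kappa^2\|g^*\|_2^2=\kappa$.

*Step 2: discretization.* Let $\Omega(z)=\sup_{|y|\le Ch}|\psi(z+y)-\psi(z)|$, with $C$ large enough. The function $\psi$ is continuous and decays exponentially, so $\|\Omega\|_1\to0$. Expanding the squared norm and applying Young's inequality,
$$
\|\Phi_n-f_{(a)}\|^2\le3\iint\Omega(z-z')\,f_{(a)}(dz)f_{(a)}(dz')\le3\|\Omega\|_1\|f\|_2^2\,a^{-d}.
$$
Since $\|f_{(a)}\|\le Ca^{-d/2}$ and $u_n\to1$, it follows that $\|F_n-f_{(a)}\|=o(a^{-d/2})$. Step 1 and boundedness of $\Delta$ give the first two assertions.

*Step 3: penalties.* Each cell $p_n^{-1}(z_i)$ has volume $O(h^d)$. The Cauchy–Schwarz inequality on each cell gives $\sum_i\Phi_n(\{z_i\})^2\le Ch^da^{-d}$. By Assumption 2.1, the coefficients $\omega_i^F=\Phi_n(\{z_i\})u_n$ of $F_n$ satisfy
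$$
\lambda_B\sum_i\|\omega_i^F\|_{\mathcal H_{\mathcal X}}^2+\lambda_{\rm neg}\sum_i\|\omega_i^F\|_{L^2(G)}^2=o(a^{-d}). \tag{S8}
$$
The mass penalty of $F_n$ is zero. This proves the last assertion. ∎

### S2.2 Proof of Theorem 3.1 (Loss–Mass Identity)

The criterion is convex and differentiable on a finite-dimensional space. It is coercive if $\lambda_B>0$. If $\lambda_B=0$, Lemma S1 makes it coercive after identifying coefficients that agree $G$-almost everywhere. A minimizer therefore exists.

*Part (a).* Proposition 2.2 and $\mathcal L_n(Q_n)\le\mathcal L_n(F_n)$ give $\limsup\rho_n\le1$. Also,
$$
\|M_{Q_n}-u_n\|_{L^2(G)}^2\le\frac{\kappa\rho_n}{a^d\lambda_{\rm mass}}\longrightarrow0 .
$$

*Part (b).* Let $\omega_i$ be the coefficients of $Q_n$. The derivative of $\mathcal L_n$ at $Q_n$ in the direction $F_n-Q_n$ vanishes. Since $M_{F_n}=u_n$, this reads
$$
\mathcal L_n(Q_n)=\langle\Delta Q_n,\Delta F_n\rangle+\lambda_B\sum_i\langle\omega_i,\omega_i^F\rangle_{\mathcal H_{\mathcal X}}-\lambda_{\rm neg}\sum_i\langle(\omega_i)_-,\omega_i^F\rangle_{L^2(G)}. \tag{S9}
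$$
By the Cauchy–Schwarz inequality, part (a) and (S8), the last two terms are $o(a^{-d})$. Proposition 2.2 then gives
$$
\rho_n=a^d\langle\Delta Q_n,g^*_{(a)}\rangle+o(1). \tag{S10}
$$
Apply Lemma S2 with $W_n=Q_n$ and $A=\sqrt\kappa$.

*Part (c).* Apply Lemma S1 to $Q_n-V$. Its residual is $\Delta Q_n$, and $a^{d/2}\|\Delta Q_n\|\le\sqrt{\kappa\rho_n}$. Its $\tau$ tends to zero by part (a) and dominated convergence. This proves the first bound.

The function $Q\mapsto\mathcal L_n(Q)-\|\Delta(Q-Q_n)\|^2$ is convex and has the same derivative as $\mathcal L_n$ at $Q_n$. It is therefore minimized at $Q_n$, so every candidate satisfies
$$
\|\Delta(Q-Q_n)\|^2\le\mathcal L_n(Q)-\mathcal L_n(Q_n). \tag{S11}
$$
Taking $Q=F_n$ gives $a^d\|\Delta(F_n-Q_n)\|^2\le\kappa(1-\rho_n)+o(1)$. The second bound follows from Lemma S1 applied to $F_n-Q_n$, together with $\|F_n\|\to0$.

*Part (d).* Both sufficiency statements follow from part (c). Conversely, suppose $\|Q_n-tV\|\to0$ with $t\in\{0,1\}$. Then (S10) and the last assertion of Lemma S2 give $\rho_n\to1-t$. ∎

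### S2.3 Proof of Theorem 3.2 (Lattice Threshold)

*Step 1: a lower bound for every candidate.* A measure $\mu=\sum_i\omega_i\delta_{z_i}$ on $h\mathbb Z^d$ has a $(2\pi/h)$-periodic Fourier transform. By Parseval's identity, the integral of $|\widehat\mu|^2$ over any period cube is $(2\pi/h)^d\sum_i\omega_i^2$. Since $2s>d$, the periodization of $(1+|\xi|^2)^{-s}$ is bounded uniformly for $h\le1$. Hence
$$
\|\mu\|^2\le Ch^{-d}\sum_i\omega_i^2. \tag{S12}
$$
For a candidate $Q$, put $\Lambda^2=h^{-d}\sum_i\|\omega_i\|_{L^2(G)}^2$, so that $\|Q\|\le C\Lambda$.

Restrict the Fourier integral defining the norm to the period cube centered at $2\pi e_1/h$. There $\pi/h\le|\xi|\le C/h$, so the restricted norm of $Q$ is at least $ch^s\Lambda$. If $\varphi_{xx'}$ are the reward densities in the theorem, then
$$
\widehat{(\mathcal TQ)_x}(\xi)=\sum_{x'}\widehat\varphi_{xx'}(\xi)\,\widehat Q_{x'}(\gamma\xi).
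$$
On this cube $\widehat\varphi_{xx'}=o(h^s)$ uniformly. By (S1), the restricted norm of $\mathcal TQ$ is $o(h^s)\|Q\|$. Therefore $\|\Delta Q\|\ge ch^s\Lambda$. The ridge term is at least $c\lambda_Bh^d\Lambda^2$. Since $2s=2\nu+d$, we obtain
$$
\theta_n\|Q_n\|^2\le C\rho_n. \tag{S13}
$$

*Step 2: an accurate candidate.* All moments of $Z$ are finite. The equation $V=\mathcal TV$ therefore shows that each $V_x$ has a Schwartz density $v_x$. Put $W_x^\circ=h^d\sum_{z\in h\mathbb Z^d}v_x(z)\delta_z$. Poisson summation gives
$$
\widehat{W_x^\circ}(\xi)-\widehat v_x(\xi)=\sum_{j\in\mathbb Z^d\setminus\{0\}}\widehat v_x(\xi+2\pi j/h).
$$
The sum of the absolute values on the right is bounded uniformly in $\xi$ and $h\le1$. Using $(1+|\xi|^2)^{-s}\le C(1+|\xi+y|^2)^s|y|^{-2s}$ with $y=2\pi j/h$, we get
$$
\|W_x^\circ-V_x\|^2\le C\sum_{j\ne0}\int|\widehat v_x(\xi+2\pi j/h)|\,(1+|\xi|^2)^{-s}d\xi\le Ch^{2s}.
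$$
The mass of $W_x^\circ$ is $1+O(h^s)$, and its mass outside $aK$ is $O(a^{-d})$. Restrict it to $aK$ and normalize it. This gives a probability-valued candidate $W_n$ with $\|W_n-V\|\le C(h^s+a^{-d})$. Its ridge term is at most $C\lambda_Bh^d$, and its other penalties vanish. Thus
$$
a^d\mathcal L_n(W_n)\le C\theta_n+o(1). \tag{S14}
$$

*Step 3: the equivalences.* If $\theta_n\to0$, then (S14) gives $\rho_n\to0$, and the fit is consistent. If the fit is consistent, then $\rho_n\to0$ and $\|Q_n\|\to\|V\|>0$, so (S13) gives $\theta_n\to0$. Inequality (S13) also gives $\|Q_n\|^2=O(1/\theta_n)$, and hence collapse when $\theta_n\to\infty$.

Finally, suppose that $\theta_n$ is bounded along a subsequence. Lemma S2 applies to $W_n$ with $t=1$. Together with Proposition 2.2, it gives $a^d\langle\Delta W_n,\Delta F_n\rangle\to0$. Evaluating the criterion at the probability-valued candidate $(1-\varepsilon)F_n+\varepsilon W_n$ now yields
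$$
\limsup\rho_n\le(1-\varepsilon)^2+C\varepsilon^2
$$
along the subsequence. This is below one for small $\varepsilon>0$. By Theorem 3.1(d), the fit does not collapse. ∎

### S2.4 Proof of Theorem 3.3 (Tail Thresholds)

*Step 1: a sufficient condition, and part (a).* Let $\mu_n$ be the image of $V|_{aK}$ under $p_n$. Since $\nu>1$, we have $\|\delta_z-\delta_{z'}\|\le C|z-z'|$. Hence $\|\mu_n-V\|\le Ch+\|V|_{(aK)^c}\|$. In a fine design, the candidate $\mu_n/V(aK)$ incurs no penalty, and its residual is $\Delta(\mu_n-V)/V(aK)$. By Theorem 3.1, a fine design is therefore consistent whenever
$$
\|V|_{(aK)^c}\|=o(a^{-d/2}). \tag{S15}
$$
A union bound gives
$$
\mathbb P(|Z|>t)\le\sum_{j\ge0}\mathbb P\big\{|R_0|>(1-\sqrt\gamma)\gamma^{-j/2}t\big\}.
$$
So tail bounds $O(t^{-\alpha})$ and $o(t^{-\alpha})$ pass from $R_0$ to $Z$. Bounding the norm in (S15) by total variation proves part (a).

*Step 2: part (b).* Fix a probability density $\varphi\in C_c^\infty(\mathbb R^d)$. Let the reward density be
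$$
\sum_{i\ge0}c_i\,\varphi(\cdot-2^ie_1),\qquad c_i=(1-2^{-\alpha})2^{-i\alpha}.
$$
It has the stated smoothness and tail. For a candidate $Q$, let $\sigma$ be the convolution of $\varphi$ with the image of $Q$ under $z\mapsto\gamma z$. Then $\mathcal TQ=\sum_ic_i\sigma_i$, where $\sigma_i$ is $\sigma$ translated by $2^ie_1$.

Both $Q$ and $\sigma$ are supported in the ball of radius $La$ about the origin, for a constant $L\ge1$. Choose $i$ with $8La\le2^i<16La$. Let $\zeta$ be a smooth cutoff that equals one within distance $La$ of $2^ie_1$ and vanishes beyond distance $2La$, with derivatives bounded uniformly in $a$. Its support misses those of $Q$ and of every $\sigma_j$ with $j\ne i$. Hence $\zeta\,\Delta Q=-c_i\sigma_i$.

Multiplication by $\zeta$ is bounded on $H^s$ uniformly in $a$. By duality, $c_i\|\sigma\|\le C\|\Delta Q\|$. Since $\|\mathcal TQ\|\le\|\sigma\|$, we obtain $\|Q\|\le Ca^\alpha\|\Delta Q\|$. In particular,
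$$
\|Q_n\|\le Ca^{\alpha-d/2}\sqrt{\rho_n}.
$$
For $\alpha<d/2$, this proves collapse at the stated rate. For $\alpha=d/2$, consistency would give $\rho_n\to0$ and hence $\|Q_n\|\to0$, a contradiction.

*Step 3: the consistent cases of part (c).* A spherical Student vector in $\mathbb R^p$ is a scale mixture of centered isotropic Gaussians, and so is its discounted sum. The return density $v$ is therefore radially nonincreasing. It is also bounded, being a convolution with the reward density. Comparing $v(z)$ with its average over $|z|/2<|y|\le|z|$ gives $v(z)\le C|z|^{-p-\alpha}$. Consequently,
$$
\int_{|z|>t}v^2\le Ct^{-p-2\alpha}.
$$
Taking $p=d$ proves (S15) in the spherical case. For independent coordinates, the return density is a product of $d$ such densities with $p=1$. Outside $aK$, some coordinate exceeds $ca$ in absolute value. Thus $\|V|_{(aK)^c}\|^2=O(a^{-1-2\alpha})$, which gives (S15) when $d<2\alpha+1$.

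*Step 4: test functions for the converse.* Let the coordinates be independent, let $d\ge2$, and suppose that a design is consistent. Theorem 3.1 and Lemma S1 give
$$
a^{d/2}\|\Delta Q_n\|\to0,\qquad \|Q_n-V\|_{[a]}\to0. \tag{S16}
$$
We bound the residual from below on a tube around the first axis, outside the grid.

Let $Y$ be the first coordinate of $R_0$, and use primes for the last $d-1$ coordinates of a vector. Choose $L$ with $|z_1|\le L$ on $K$, and an integer $k\ge s$. Fix nonnegative, nonzero functions $\beta\in C_c^\infty((3L,4L))$ and $w\in C_c^\infty(\mathbb R^{d-1})$. Fix $\zeta\in C_c^\infty((-2L,2L))$ equal to one for $|y|\le(1+\gamma)L$. On $I=[-2L,2L]$, define
$$
\phi_1(y)=a^\alpha\,\mathbb E\beta(Y/a+\gamma y),\qquad \phi_{t+1}(y)=\mathbb E(\zeta\phi_t)(Y/a+\gamma y),
$$
where $\zeta\phi_t$ is extended by zero. Put $w_t(z')=\mathbb Ew(S_t'+\gamma^tz')$ and
$$
\Psi_0(z)=\beta(z_1/a)\,w(z'),\qquad \Psi_t(z)=(\zeta\phi_t)(z_1/a)\,w_t(z')\quad(t\ge1).
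$$
On the support of $Q_n$ we have $\Psi_0=0$ and $\zeta(z_1/a)=1$. Independence of the coordinates therefore gives
$$
\Delta Q_n(\Psi_0)=-a^{-\alpha}Q_n(\Psi_1),\qquad \Delta Q_n(\Psi_t)=Q_n(\Psi_t)-Q_n(\Psi_{t+1})\quad(t\ge1). \tag{S17}
$$

*Step 5: control of $\phi_t$.* Choose $N$ with $a\le\gamma^{-N}<a/\gamma$, so that $N=O(\log a)$. Only $Y>La$ contributes to $\phi_1$, so $\|\phi_1\|_{C^k(I)}\le C$. The Student density is asymptotic to a constant times $|y|^{-\alpha-1}$, so $\phi_1(0)\to c_0$ for some $c_0>0$.

On the event $|Y|\le(1-\gamma)La$, the argument $Y/a+\gamma y$ lies where $\zeta=1$. The complement has probability $O(a^{-\alpha})$. Hence, for $0\le j\le k$,
$$
\sup_I|\phi_{t+1}^{(j)}|\le\gamma^j\sup_I|\phi_t^{(j)}|+Ca^{-\alpha}\|\phi_t\|_{C^k(I)}.
$$
Since $Na^{-\alpha}\to0$, it follows for $t\le N$ that $\|\phi_t\|_{C^k(I)}\le C$ and $\sup_I|\phi_t^{(1)}|\le C(\gamma^t+a^{-\alpha})$. Splitting on the same event,
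$$
|\phi_{t+1}(0)-\phi_t(0)|\le C(\gamma^t+a^{-\alpha})\,\mathbb E\min(|Y|/a,L)+Ca^{-\alpha}.
$$
The sum of the right side over $t<N$ tends to zero. Thus $\phi_N\to c_0$ uniformly on $I$.

*Step 6: conclusion of part (c).* Bounding the $H^s$ norm by the $H^k$ norm gives
$$
\|\Psi_t\|_{\mathcal H}\le Ca^{1/2}\gamma^{-t(d-1)/2}\quad(0\le t\le N),\qquad \|\Psi_N(a\,\cdot)\|_{\mathcal H}\le C,
$$
where the second bound uses $\gamma<\gamma^Na\le1$. Because $d\ge2$, summing the second identity in (S17) and using (S16) gives
$$
|Q_n(\Psi_1)-V(\Psi_N)|\le Ca^{d/2}\|\Delta Q_n\|+C\|Q_n-V\|_{[a]}\longrightarrow0 .
$$
By independence and the Bellman equation for $Z'$,
$$
V(\Psi_N)=\mathbb E(\zeta\phi_N)(Z_1/a)\cdot\mathbb Ew(Z')\longrightarrow c_0\,\mathbb Ew(Z').
$$
The limit is positive because $Z'$ has a positive density. The first identity in (S17) now yields $ca^{-\alpha}\le Ca^{1/2}\|\Delta Q_n\|$. By (S16), $a^{(d-1)/2-\alpha}\to0$, which forces $d<2\alpha+1$. ∎

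### S2.5 Proof of Remark 3.4 (Constraints and Other Weights)

When $1\in\mathcal U_n$, all the comparison candidates used above are probability-valued. Over this convex class, first-order optimality gives (S9) and (S10) with "$\le$" in place of "$=$", and (S11) is unchanged. Theorem 3.1(a) and (c) follow as before, and consistency still forces $\rho_n\to0$. These facts suffice for the consistency criteria and for the sufficient conditions for collapse.

If $G$ is comparable to a stationary law, the two families of norms are equivalent. Lemma S1 and boundedness of $\Delta$ therefore persist. The proofs of Proposition 2.2, Theorem 3.1(a) and (c), (S13) and (S14) use stationarity in no other way. ∎

### S2.6 Proof of Corollary 4.1 (Estimated Operator)

The square roots of the two criteria differ by at most $\eta_n\|Q\|$. Therefore
$$
\mathcal L_n(\widetilde Q_n)^{1/2}\le\mathcal L_n(Q_n)^{1/2}+\eta_n\big(\|Q_n\|+\|\widetilde Q_n\|\big).
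$$
Lemma S1 and $a^d\lambda_{\rm mass}\to\infty$ give $\|Q\|\le C\{1+a^{d/2}\mathcal L_n(Q)^{1/2}\}$ for every candidate. Since $a^{d/2}\eta_n\to0$, both $\|Q_n\|$ and $\|\widetilde Q_n\|$ are bounded.

Hence the two optimal values differ by $o(a^{-d})$, and $\mathcal L_n(\widetilde Q_n)-\mathcal L_n(Q_n)=o(a^{-d})$. Both masses tend to one. Now apply (S11) and Lemma S1 to $\widetilde Q_n-Q_n$. ∎

### S2.7 Proof of Proposition 4.2 (Fixed Data)

Let $u$ be a best approximation of $1$ from the fixed input dictionary, under the conditioning law. As in (1), subtract the constant part of the mass penalty. Consider the candidate equal to $u(x)$ times the uniform law on the grid.

The grid has order $(a/h)^d$ atoms. So the penalties of this candidate are $O(h^da^{-d})$, and by (S12) its squared embedding norm is $O(a^{-d})$ uniformly in $x$. Each affine pushforward in (4) increases the norm by a factor of at most $\gamma^{-d/2}$. The optimal empirical loss is therefore $O(a^{-d})$.

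The ridge term then forces $\sum_i\|\omega_i\|_{\mathcal H_{\mathcal X}}^2=O(a^{-d})$ for the coefficients of $\widetilde Q_n$. Boundedness of the input kernel and (S12) give $\sup_x\|\widetilde Q_{n,x}\|^2=O(h^{-d}a^{-d})$. Applying (4) once more gives the same order for the squared residual at any fixed input. ∎
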